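\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{The Minimax Regret of the Sequential Ski Rental Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sequential ski rental problem of Shah and Rajkumar, a learner solves $T$ ski rental instances without knowing their buy costs or season lengths. She is advised by $m$ experts on the cost and by $n$ experts on the length. The known regret bound has leading term $B^2\sqrt{T\ln n}$, where $B$ is the largest buy cost, and needs a cost expert of variance $\gamma=O(1/T)$. We give an algorithm that allows every variance and has leading term $O(\sqrt{T\ln n\ln B})$. We also prove matching lower bounds. For fixed $m$ and trade-off parameter $1/B<\lambda\le 1/4$, the minimax expected regret is
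\[
\Theta\Big(\sqrt{T\ln n\cdot\ln\min\{1/\lambda,\;T/\ln n\}}\;+\;T\min\{\gamma/\lambda,\sqrt{\gamma}\}\Big).
\]
The upper bound follows from a guarantee that holds on every sequence and for arbitrary recommended strategies. The algorithm randomly alters the recommended buy day. We show that learners who only follow recommendations have an exponentially worse dependence on $1/\lambda$.
\end{abstract}

\section{Introduction}

A skier who does not know how long the season will last can rent for one unit a day or buy once for $b$ units. Her performance is the ratio of what she pays to what she would have paid in hindsight. A prediction of the season length can improve this ratio, and a parameter $\lambda$ controls how far the prediction is trusted \cite{PSK}. Small values of $\lambda$ are needed for a ratio close to $1$, but they allow a ratio of order $1/\lambda$ when the prediction is wrong.

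Shah and Rajkumar \cite{SR} introduced a repeated version in which the buy cost, at most $B$, is also hidden. In each of $T$ rounds, $m$ buy-experts estimate the cost and $n$ ski-experts predict the length. The regret $R_T$ compares the learner with the best ski-expert who is told the true costs. Their main theorem \cite[Theorem 4]{SR} states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
R_T\le(1+B^2)\sqrt{T\ln n}+Bt^*,
\end{equation}
provided the best buy-expert has variance $\gamma_{\min}=\delta\epsilon_0^2/(cT)$ and $T>t^*$. Here $c>1$, and $\epsilon_0\le1/2$ is a rounding margin. The quantity $t^*$ is an explicit burn-in time which satisfies
\[
t^*\ge\max\Big\{\frac4{\Delta^2},\ \frac8{\Delta^2}\ln\Big(\frac{2m}{c-1}\Big(1+\frac{Tc\Delta}{\delta\epsilon_0^2}\Big)\Big)\Big\},
\]
where $\Delta\in(0,1]$ is the gap between the two smallest variances.

In this work we determine the optimal regret against the same benchmark. Our contributions are the following.
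\begin{itemize}
\item We reduce the factor $B^2$ in \eqref{eq:old} to $O(\sqrt{1+\ln(1/\lambda)})$, which is $O(\sqrt{\ln B})$. We remove the conditions on $\gamma_{\min}$, $\Delta$ and $\epsilon_0$, as well as independence and unbiasedness of the buy-experts (Theorem~\ref{thm:main}).
\item We prove matching lower bounds (Corollary~\ref{cor:minimax}). In particular, for fixed $m$, $n$ and $\lambda\le1/4$, regret $O(\sqrt T)$ is attainable exactly when the bound on $\gamma_{\min}$ is $O(T^{-1/2})$. Regret $o(T)$ is attainable exactly when that bound is $o(1)$.
\item We show that a learner who picks a ski-expert and follows her, as in \cite{SR}, has regret $\Omega(\lambda^{-1}\sqrt{T\ln n})$ even when the costs are known (Theorem~\ref{thm:lbx}). No retuning of Hedge can therefore give our bound.
\end{itemize}

The main tool is a random change of the buy day which turns a loss $\ell$ into the concave function $(1-e^{-\eta\ell})/\eta$, at a small additive price, for all season lengths at once. This cancels the second-order term in the analysis of Hedge, which is where the range of the losses normally enters.

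As an illustration, consider a firm that decides for each project whether to license a tool daily or outright, and learns the full outright price only afterwards. If that price is thousands of daily fees, the factor $B^2$ makes \eqref{eq:old} uninformative at any realistic horizon. Our bound can be taken independent of the price range altogether.

\section{Related Work}

The closest work is \cite{SR}, from which we take the model and the benchmark. We know of no later improvement of \eqref{eq:old} and of no earlier lower bound for this model. The benchmark strategies are variants of those of Purohit, Svitkina and Kumar \cite{PSK}. For a single instance with a known cost, Wei and Zhang \cite{WZ} prove tight consistency and robustness trade-offs, and Gollapudi and Panigrahi \cite{GP} treat several predictors.

Other papers learn across instances whose buy cost is known. Khodak et al.\ \cite{KBTV} obtain regret $O(N\sqrt{T\log(NT)})$ on an upper bound for the competitive ratio, with seasons of at most $N$ days. Sun et al.\ \cite{Sun} learn to use predictions with quantified uncertainty. Harada, Kawase and Sumita \cite{HKS} obtain regret $O((N+b)\sqrt{NT\log T})$ in total cost when rental prices are stochastic. A further total-cost regret bound of these authors, against experts in a different rent-or-buy model, is described in \cite{Sch}. These objectives differ from ours.

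Anand, Ge and Panigrahi \cite{AGP} restrict the buy time to $[\theta b,b/\theta]$ in order to bound the loss. They also show, in a statistical model, that label noise of rate $p$ costs order $\sqrt p$ in the competitive ratio. Our parameter $\theta$ and our term $\sqrt\gamma$ rest on the same trade-off. Delaying a purchase is also used by Cui and Dinitz \cite{CD}. What we add is the pointwise concave bound of Theorem~\ref{thm:soft}.

From online learning we use Hedge \cite{FS} and Weighted Majority \cite{LW}. Playing an action whose loss is dominated by the mix loss is Vovk's idea \cite{Vovk}, and Theorem~\ref{thm:soft} can be read as an approximate mixability property of ski rental. Large gains from leaving the comparator class are known for logistic regression \cite{Foster}. Our lower bounds use the geometric season length behind the classical ratio $e/(e-1)$ \cite{KMMO}, and a standard block argument as in \cite{BPS}.

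\section{Preliminaries}

\textbf{Ski-Rental Problem.} Let the buy cost $b\ge2$ and the season length $x\ge1$ be integers. Buying on day $d\in\{1,2,\dots\}\cup\{\infty\}$ has cost and loss
\[
c_b(d,x)=\begin{cases}b+d-1&d\le x,\\ x&d>x,\end{cases}
\qquad
\ell_b(d,x)=\frac{c_b(d,x)}{\min\{b,x\}}-1\ge0 .
\]
A \emph{strategy} $p$ is a distribution over buy days, and $c_b(p,x)$ and $\ell_b(p,x)$ are expectations over $d\sim p$. With $S(i)=\Pr_{d\sim p}[d>i]$ we have
\begin{equation}\label{eq:cost}
c_b(p,x)=\sum_{i=1}^xS(i)+b\,(1-S(x)).
\end{equation}

\textbf{Robustness.} A strategy is \emph{$\rho$-robust} for $b$ if $1+\ell_b(p,x)\le\rho$ for all $x$. We allow $\rho=\infty$, which imposes no restriction.

\textbf{CostRobust Strategies.} For $\lambda\in(1/b,1]$, put $k=\lfloor\lambda b\rfloor$ and $l=\lceil b/\lambda\rceil$. The CostRobust algorithm of \cite{SR} has an early strategy $q_b$ and a late strategy $r_b$:
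\[
q_b(i)\propto\Big(1-\frac\lambda k\Big)^{k-i}\quad(1\le i\le k),\qquad
r_b(i)\propto\Big(1-\frac1{\lambda l}\Big)^{l-i}\quad(1\le i\le l).
\]
Given a predicted length $y$, it plays $q_b$ if $y\ge b$ and $r_b$ otherwise. The following crude estimates are proved in the appendix.

\begin{lemma}\label{lem:cr}
Both $q_b$ and $r_b$ are $(3/\lambda)$-robust for $b$. Also $\ell_b(r_b,x)\le\lambda$ for $x\le b$.
\end{lemma}

\textbf{Hedge and the Mix Loss.} For $\eta>0$ and $z\ge0$, define
\[
\phi_\eta(z)=\frac{1-e^{-\eta z}}\eta=\int_0^ze^{-\eta u}\,du .
\]
This function is concave in $z$ and non-increasing in $\eta$. It satisfies $z-\eta z^2/2\le\phi_\eta(z)\le\min\{z,1/\eta\}$.

Given losses $\ell^t_j\ge0$ of $n$ experts, Hedge uses the probabilities $\beta^t_j\propto\exp(-\eta\sum_{t'<t}\ell^{t'}_j)$. Its mix loss is $\mu_t=-\eta^{-1}\ln\sum_j\beta^t_je^{-\eta\ell^t_j}\ge0$. We have
\begin{equation}\label{eq:mix}
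\sum_j\beta^t_j\phi_\eta(\ell^t_j)=\phi_\eta(\mu_t)\le\mu_t,
\qquad
\sum_{t=1}^T\mu_t\le\min_j\sum_{t=1}^T\ell^t_j+\frac{\ln n}\eta .
\end{equation}
The last inequality holds because $\sum_t\mu_t$ telescopes to $-\eta^{-1}\ln\big(\frac1n\sum_je^{-\eta\sum_t\ell^t_j}\big)$.

\section{Problem Setting}

\subsection{Sequential Ski Rental Setup}
Buy costs lie in a known set $\cB$ of consecutive integers between $2$ and $B$, where $B=\infty$ is allowed. Round $t$ has a cost $b^t\in\cB$ and a length $x^t\ge1$. The learner sees the advice and chooses a strategy $\hat p^t$. She then observes $b^t$ and $x^t$, which is the feedback used in \cite{SR}. We assume $n\ge2$ and $T\ge\ln n$.

\subsection{Buy Expert Predictions}
Buy-expert $i$ reports $a^t_i=b^t+\varepsilon^t_i$ with $|\varepsilon^t_i|\le1$. We measure the best of them by
\[
M^*=\min_{i\in[m]}\#\{t:|\varepsilon^t_i|\ge1/2\}.
\]
In the \emph{stochastic model} of \cite{SR}, the error vectors $\varepsilon^t$ are moreover i.i.d.\ over rounds and have independent mean-zero coordinates, the smallest variance being $\gamma_{\min}$. Our main theorem needs only $|\varepsilon^t_i|\le1$.

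\subsection{Ski Expert Predictions}
Ski-expert $j$ supplies, for each candidate cost $b\in\cB$, a strategy $p^t_j(b)$ that is $\rho$-robust for $b$. The experts of \cite{SR}, which we call \emph{CostRobust experts}, are a special case. They predict a length $y^t_j$, and $p^t_j(b)$ is $q_b$ if $y^t_j\ge b$ and $r_b$ otherwise. For them we assume $\lambda b>1$ throughout $\cB$, so that these strategies are defined, and we take $\rho=3/\lambda$.

\subsection{Regret}
Let $\ell^t_j=\ell_{b^t}(p^t_j(b^t),x^t)$ be the loss of ski-expert $j$ when she is told the true cost. The regret is
\[
R_T=\sum_{t=1}^T\ell_{b^t}(\hat p^t,x^t)-\min_{j\in[n]}\sum_{t=1}^T\ell^t_j .
\]
Our bounds are stated in terms of
\[
L=1+\ln\min\Big\{\rho,\ B,\ \frac T{\ln n}\Big\},\qquad
\Psi(z)=\min\{\rho z,\sqrt{Tz}\},
\]
with $\Psi(z)=\sqrt{Tz}$ when $\rho=\infty$. The function $\Psi$ is increasing and concave, and $\Psi(0)=0$. Hence it is subadditive, and $\Psi(Cz)\le C\Psi(z)$ for $C\ge1$.

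\section{Algorithm}

We first describe the subroutine that alters a recommended buy day, and then the learner that calls it.

\subsection{Softening a Buy Day}

\begin{quote}
\textbf{Algorithm 1:} $\textsc{Soften}(b,d,\eta,\theta)$, for $0<\eta\le\theta\le1/5$.

Return a random day $D$ whose survival function $S(i)=\Pr[D>i]$ is as follows.

If $d\le b$, let $d'=\max\{d,\lceil\theta b\rceil\}$, $H=\sum_{i=d'}^{b-1}1/i$ and $\kappa=\theta+\eta H/2$, and set
\[
S(i)=\begin{cases}1&i<d',\\ \kappa+\eta b/(2i)&d'\le i<b,\\ 0&i\ge b.\end{cases}
\]
If $d>b$, set
\[
S(i)=\begin{cases}1&i\le b,\\ e^{-2\theta(i-b)/b}&b<i<d,\\ 0&i\ge d.\end{cases}
\]
\end{quote}

The first case does define a distribution. Indeed $H\le1+\ln(b/d')\le1+\ln(1/\theta)$, so
\[
\kappa\le\theta\,(3+\ln(1/\theta))/2\le(3+\ln5)/10<1/2 .
\]
Also $\eta b/(2d')\le\eta/(2\theta)\le1/2$. Thus $S$ is non-increasing with values in $[0,1]$. Below, $\ln^+z=\ln\max\{z,1\}$.

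\begin{theorem}\label{thm:soft}
For every buy day $d$ and every $x\ge1$, the output of Algorithm 1 satisfies $\E\,\ell_b(D,x)\le1/\theta$ and
\[
\E\,\ell_b(D,x)\le\phi_\eta\big(\ell_b(d,x)\big)+2\theta+\eta\Big(\frac32+\ln^+\min\Big\{\frac bd,\frac1\eta\Big\}\Big).
\]
\end{theorem}

\begin{proof}
Write $\ell=\ell_b(d,x)$ and $\tilde\ell=\E\,\ell_b(D,x)$.

\emph{Early days, $d\le b$.} Here $\theta b\le d'\le D\le b$. The loss of $D$ is $0$ if $x<D$, at most $b/x\le1/\theta$ if $D\le x\le b$, and at most $1$ if $x>b$. This gives the first claim, and also the second when $x<d'$.

For $x\ge d'$, we use $d'-d\le\theta b$ and $\theta b+\eta bH/2=\kappa b$ to get
\[
\sum_{i=1}^xS(i)\le d'-1+\frac{\eta bH}2+\kappa\min\{b,x\}\le d-1+\kappa b+\kappa\min\{b,x\}.
\]
By \eqref{eq:cost},
\[
\E\,c_b(D,x)\le c_b(d,x)+\kappa\min\{b,x\}+b\,(\kappa-S(x)).
\]
\begin{itemize}
\item If $d'\le x<b$, this gives $\tilde\ell\le\ell+\kappa-\frac\eta2(b/x)^2$. Since $0\le\ell\le b/x$, we obtain $\tilde\ell\le\ell-\eta\ell^2/2+\kappa\le\phi_\eta(\ell)+\kappa$.
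\item If $x\ge b$, it gives $\tilde\ell\le\ell+2\kappa$. Since $\ell=(d-1)/b\le1$, we obtain $\tilde\ell\le\phi_\eta(\ell)+\eta/2+2\kappa$.
\end{itemize}
The second claim follows, because $\eta/2+2\kappa\le2\theta+\eta(3/2+\ln(b/d'))$ and $b/d'\le\min\{b/d,1/\eta\}$.

\emph{Late days, $d>b$.} If $x\le b$ then $\tilde\ell=0$. Otherwise put $z=(\min\{x,d-1\}-b)/b\ge0$. By \eqref{eq:cost},
\[
\tilde\ell=\frac1b\sum_{i=1}^{bz}e^{-2\theta i/b}+1-S(x)\le\phi_{2\theta}(z)+1-S(x).
\]
This is at most $1/(2\theta)+1\le1/\theta$, which is the first claim. For the second, let $f=\phi_\theta(z)$. From $e^{-2\theta z}=(1-\theta f)^2$ we get $\phi_{2\theta}(z)=f-\theta f^2/2$.
\begin{itemize}
\item If $x<d$, then $\ell=z$ and $1-S(x)=2\theta\phi_{2\theta}(z)\le2\theta f$. Hence
\[
\tilde\ell\le f+\theta(2f-f^2/2)\le\phi_\theta(\ell)+2\theta .
\]
\item If $x\ge d$, then $\ell=1+z$ and $\tilde\ell\le1+f-\theta f^2/2$. Also $\phi_\theta(\ell)=\phi_\theta(1)+e^{-\theta}f\ge1-\theta/2+(1-\theta)f$. Hence
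\[
\tilde\ell-\phi_\theta(\ell)\le\theta\,(1/2+f-f^2/2)\le\theta .
\]
\end{itemize}
Since $\phi_\theta\le\phi_\eta$, the proof is complete.
\end{proof}

\begin{corollary}\label{cor:soft}
Let $p$ be $\rho$-robust for $b\le B$. Let $\tilde p$ be the law of $\textsc{Soften}(b,d,\eta,\theta)$ when $d\sim p$, and put $\Lambda=\min\{1+\ln\rho,\ \ln B,\ \ln(1/\eta)\}$. Then for all $x$,
\[
\ell_b(\tilde p,x)\le\min\Big\{\frac1\theta,\ \ \phi_\eta(\ell_b(p,x))+2\theta+\eta\Big(\frac32+\Lambda\Big)\Big\}.
\]
\end{corollary}

\begin{proof}
Average Theorem~\ref{thm:soft} over $d\sim p$ and apply Jensen's inequality to $\phi_\eta$. The logarithmic term is always at most $\ln B$ and at most $\ln(1/\eta)$. For the remaining bound, note that $b\Pr[d\le x]\le c_b(p,x)\le\rho x$ for integers $x\ge1$. So $\Pr[d\le x]\le\rho x/b$ for all real $x>0$, and
\[
\E\ln^+(b/d)=\int_0^\infty\Pr[d<be^{-u}]\,du\le\int_0^\infty\min\{1,\rho e^{-u}\}\,du=1+\ln\rho.\qedhere
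\]
\end{proof}

\subsection{Softened Sequential Ski Rental Algorithm}

The learner guesses the cost by a weighted vote. She softens more strongly as her wrong guesses accumulate, so she needs no prior knowledge of the quality of the buy-experts.

\begin{quote}
\textbf{Algorithm 2.} Set $\eta=\frac15\sqrt{\ln n/(TL)}$ and give every buy-expert weight $1$. In round $t$:
\begin{enumerate}
\item Round each $a^t_i$ to a nearest element $\hat a^t_i$ of $\cB$. Let $\hat b^t$ be a value whose supporters have the largest total weight.
\item Let $M_{t-1}=\#\{t'<t:\hat b^{t'}\ne b^{t'}\}$ and $u_t=\sqrt{(M_{t-1}+1)/T}$. Set $\theta_t=\max\{\eta,u_t/5\}$ if $u_t\ge1/\rho$, and $\theta_t=\eta$ otherwise.
\item Draw $j$ from the Hedge distribution $\beta^t$, and draw $d\sim p^t_j(\hat b^t)$. Use the buy day $\textsc{Soften}(\hat b^t,d,\eta,\theta_t)$, whose law is $\hat p^t$.
\item Observe $b^t$ and $x^t$. Halve the weight of every buy-expert with $\hat a^t_i\ne b^t$. Update Hedge with the true-cost losses $\ell^t_j$.
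\end{enumerate}
\end{quote}

Since $T\ge\ln n$, $L\ge1$ and $u_t\le1$, we have $\eta\le\theta_t\le1/5$ as required. Also $|\hat b^t-b^t|\le1$ in every round.

\section{Regret Analysis}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every sequence of costs, season lengths and advice, Algorithm 2 satisfies
\[
R_T\le7\sqrt{TL\ln n}+41\,\Psi(M^*+\log_2m).
\]
\end{theorem}

Call round $t$ a \emph{mistake} if $\hat b^t\ne b^t$, and let $M$ be the number of mistakes. We split $R_T=R^x_T+R^b_T$, where
\[
R^x_T=\sum_{t:\,\hat b^t=b^t}\ell_{b^t}(\hat p^t,x^t)-\min_j\sum_{t=1}^T\ell^t_j,
\qquad
R^b_T=\sum_{t:\,\hat b^t\ne b^t}\ell_{b^t}(\hat p^t,x^t).
\]

\begin{theorem}\label{thm:x}
$R^x_T\le7\sqrt{TL\ln n}+\Psi(M)$.
\end{theorem}

\begin{proof}
We have $L\le1+\ln(T/\ln n)\le T/\ln n$, so $1/\eta\le5T/\ln n$. It follows that $\Lambda\le L+1$. In a round without a mistake, Corollary~\ref{cor:soft} and \eqref{eq:mix} give
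\[
\ell_{b^t}(\hat p^t,x^t)\le\sum_j\beta^t_j\phi_\eta(\ell^t_j)+2\theta_t+\eta\Big(L+\frac52\Big)
\le\mu_t+\frac{11}2\eta L+2(\theta_t-\eta).
\]
The last expression is non-negative in every round, so we may sum it over all rounds. By \eqref{eq:mix},
\[
R^x_T\le\frac{\ln n}\eta+\frac{11}2\eta LT+2\sum_t(\theta_t-\eta)=6.1\sqrt{TL\ln n}+2\sum_t(\theta_t-\eta).
\]
If $\theta_t>\eta$, then $\theta_t=u_t/5$ and $u_t\ge1/\rho$. In that case $Tu_t\le\sqrt{T(M+1)}$, and also $Tu_t\le\rho Tu_t^2\le\rho(M+1)$. Therefore
\[
2\sum_t(\theta_t-\eta)\le\tfrac25\Psi(M+1)\le\tfrac25\Psi(M)+\tfrac25\sqrt T .
\]
Finally, $\frac25\sqrt T\le\frac12\sqrt{TL\ln n}$ because $n\ge2$.
\end{proof}

\begin{theorem}\label{thm:b}
$R^b_T\le16\,\Psi(M)$.
\end{theorem}

\begin{proof}
Fix a mistake round and drop the superscript $t$. If $b>\hat b$, then $c_b\le(b/\hat b)c_{\hat b}$ and $\min\{b,x\}\ge\min\{\hat b,x\}$. If $b<\hat b$, then $c_b\le c_{\hat b}$ and $\min\{b,x\}\ge(b/\hat b)\min\{\hat b,x\}$. As $b$ and $\hat b$ are consecutive integers, both at least $2$, either case gives
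\[
1+\ell_b(\hat p,x)\le\tfrac32\big(1+\ell_{\hat b}(\hat p,x)\big).
\]
We now apply Corollary~\ref{cor:soft} with the cost $\hat b$.
\begin{itemize}
\item If $u_t\ge1/\rho$, then $\ell_{\hat b}(\hat p,x)\le1/\theta_t\le5/u_t$. Since $u_t\le1$, we get $\ell_b(\hat p,x)\le8/u_t$.
\item If $u_t<1/\rho$, then $\theta_t=\eta$ and $1+\ell_{\hat b}(\hat p,x)\le\rho+\eta(7/2+\ln(1/\eta))\le\rho+2$. Since $\rho\ge1$, we get $\ell_b(\hat p,x)\le8\rho$.
\end{itemize}
In both cases the loss is at most $8\min\{\rho,1/u_t\}$. At the $i$-th mistake $u_t=\sqrt{i/T}$, so
\[
R^b_T\le8\sum_{i=1}^M\min\{\rho,\sqrt{T/i}\}\le16\,\Psi(M).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to bound $M$, which we do by the argument of \cite{LW}. In a mistake round, the supporters of $b^t$ hold at most half of the weight. The total weight is therefore multiplied by at most $3/4$. The weight of the best buy-expert is halved at most $M^*$ times. Thus $2^{-M^*}\le m(3/4)^M$, and $M\le2.41(M^*+\log_2m)$. Adding Theorems~\ref{thm:x} and~\ref{thm:b} and using $17\cdot2.41<41$ gives the claim.
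\end{proof}

\begin{corollary}\label{cor:stoch}
Suppose some buy-expert $i$ satisfies $\E[(\varepsilon^t_i)^2\mid\text{earlier rounds}]\le\gamma$ for all $t$. Then:
\begin{enumerate}
\item[(a)] $\E R_T\le7\sqrt{TL\ln n}+41\,\Psi(4\gamma T+\log_2m)$.
\item[(b)] With probability at least $1-\delta$,
\[
R_T\le7\sqrt{TL\ln n}+41\,\Psi\big(7\gamma T+\ln(1/\delta)+\log_2m\big).
\]
\item[(c)] For CostRobust experts and $\gamma\le\delta/(4T)$, with probability at least $1-\delta$,
\[
R_T\le7\sqrt{T\ln n\,\big(1+\ln\min\{3/\lambda,B\}\big)}+123\,\lambda^{-1}\log_2m .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $Q\ge M^*$ count the rounds with $|\varepsilon^t_i|\ge1/2$. By Markov's inequality, each round is counted with conditional probability at most $4\gamma$. So $\E Q\le4\gamma T$, and (a) follows from the concavity of $\Psi$. Next, $\E e^Q\le(1+4(e-1)\gamma)^T\le e^{7\gamma T}$, and Markov's inequality gives (b). In (c), $Q=0$ with probability at least $1-4\gamma T\ge1-\delta$.
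\end{proof}

\textbf{Comparison with \eqref{eq:old}.} The hypotheses of \eqref{eq:old} imply those of part (c), since $\epsilon_0\le1/2$. They also give $1/\lambda<B$ and $t^*\ge8\ln m$. Hence the second term in (c) is $O(Bt^*)$, and it no longer depends on $T$, $\Delta$, $\epsilon_0$ or $\delta$.

The pseudocode of \cite{SR} evaluates an expert at a sampled buy day, whereas we have averaged over that day. Theorem~\ref{thm:main} covers the sampled benchmark too. Let each expert draw a day for every $b\in\cB$ at the start of the round and recommend that day. A day $d\le\lceil b/\lambda\rceil$ has ratio at most $\max\{b,1+1/\lambda\}\le B+1$, so we may take $\rho=B+1$. With the learner's loss still averaged over her own coins, the bound in (c) becomes $O(\sqrt{T\ln n\ln B}+B\ln m)$.

\section{Lower Bounds}

Throughout this section the ski-experts are CostRobust experts and $\lambda\le1/4$. The learner may know all parameters and the law of the errors. We draw the instances at random, independently of the errors and of the learner. By averaging, each bound then holds for some fixed sequence $(b^t,x^t,y^t)_{t\le T}$.

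All constructions below that use a geometric length rely on one calculation. Let $X$ be a season length with finite mean, and put $Z=\E\min\{b,X\}\le b$. Its \emph{tilt} is the law $\pi(x)=\Pr[X=x]\min\{b,x\}/Z$. Writing $\bar c(d)=\E\,c_b(d,X)$, we have
\begin{equation}\label{eq:tilt}
\E_{x\sim\pi}\ell_b(d,x)=\frac{\bar c(d)}Z-1,\qquad \bar c(1)=b,\qquad
\bar c(d+1)-\bar c(d)=\Pr[X\ge d]-b\Pr[X=d],
\end{equation}
and $\bar c(\infty)=\lim_d\bar c(d)$. Let $G_b$ be geometric with $\Pr[G_b\ge i]=(1-1/b)^{i-1}$. For $X=G_b$, all the increments in \eqref{eq:tilt} vanish.

\subsection{The Cost of Learning the Ski-Expert}

\begin{theorem}\label{thm:lbx}
Let $T\ge16\log_2n$, and let every round have the same known cost $b\in\cB$.
\begin{enumerate}
\item[(a)] Every learner has $\E R_T\ge\frac1{440}\sqrt{TL\ln n}$ on some sequence.
\item[(b)] Every learner who always plays a mixture of $q_b$ and $r_b$ has $\E R_T\ge\frac1{64\lambda}\sqrt{T\ln n}$ on some sequence.
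\end{enumerate}
\end{theorem}

Put $J=\lfloor\log_2n\rfloor$ and $N=\lfloor T/J\rfloor\ge16$. Then $\frac12\ln n\le J\le2\ln n$ and $JN\ge T/2$, so
\begin{equation}\label{eq:JN}
J\sqrt N\ge\tfrac12\sqrt{T\ln n},\qquad T/\ln n\le4N .
\end{equation}
Let $W(x)=\ell_b(q_b,x)-\ell_b(r_b,x)$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:block}
Suppose that $q_b$, $r_b$ and all strategies available to the learner have the same expected loss under a law $\pi$. Let $0\le g\le\min\{|W|,K\}$ for a constant $K$, and let $V=\E_\pi g^2>0$. Then on some sequence
\[
\E R_T\ge\frac J4\cdot\frac{NV}{\sqrt{3NV+K^2}} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lbx}]
(a) Let $\pi$ be the tilt of $G_b$. By \eqref{eq:tilt}, all strategies have the same expected loss under $\pi$. Put $K=\min\{1/\lambda,\sqrt N\}\ge4$ and $x_0=\lfloor b/K\rfloor\ge k\ge1$. Define $g(x)=b/(2x)$ for $x_0\le x\le b/3$, and $g(x)=0$ elsewhere. Since $x_0\ge b/(2K)$, we have $g\le K$.

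For $x_0\le x\le b/3$, the strategy $q_b$ has bought by day $x$. Lemma~\ref{lem:cr} then gives $W(x)\ge b/x-1-\lambda\ge g(x)$. In the same range, $\pi(x)\ge x(1-1/b)^{x-1}/b^2\ge2x/(3b^2)$. Hence
\[
V\ge\sum_{x=x_0}^{\lfloor b/3\rfloor}\frac1{6x}\ge\frac16\ln\frac K3\ge\frac{\ln K}{30}\ge\frac1{22}.
\]
Thus $K^2\le N\le22NV$, and Lemma~\ref{lem:block} gives $\E R_T\ge\frac1{20}J\sqrt{NV}$.

By \eqref{eq:JN}, $\min\{3/\lambda,T/\ln n\}\le4K^2$. So $L\le1+\ln(4K^2)\le4\ln K$, and $V\ge L/120$. Using \eqref{eq:JN} again, $\E R_T\ge\sqrt{TL\ln n}/(40\sqrt{120})$, which proves (a).

(b) Lemma~\ref{lem:cr} gives $W(k)\ge1/\lambda-1-\lambda\ge1/(4\lambda)$. By day $l$ both strategies have bought, and the mean buy day of $r_b$ is at least $l/2$. Hence
\[
W(l)\le\frac{k-l/2}b\le\lambda-\frac1{2\lambda}\le-\frac1{4\lambda}.
\]
Choose $\pi$ on $\{k,l\}$ with $\E_\pi W=0$, so that all mixtures of $q_b$ and $r_b$ have the same expected loss. Take $g=K=1/(4\lambda)$ on $\{k,l\}$ and $g=0$ elsewhere. Lemma~\ref{lem:block} gives $\E R_T\ge KJ\sqrt N/8$, and \eqref{eq:JN} finishes the proof.
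\end{proof}

\subsection{The Cost of Noisy Buy Predictions}

A benchmark expert who knows the cost can switch between $q_b$ and $r_{b+1}$ when the cost moves by one unit. To turn this into regret, we must also limit what the learner can gain on the benchmark in rounds where she guesses the cost correctly.

\begin{theorem}\label{thm:lbb}
Let $b,b+1\in\cB$. Suppose the error vectors are i.i.d., equal $0$ with probability at least $1/2$, and equal each of $\one=(1,\dots,1)$ and $-\one$ with probability at least $v>0$. Then every learner has, on some sequence,
\[
\E R_T\ge\frac{T\psi}{32},\qquad\text{where }\psi=\min\Big\{\frac v{2\lambda},\sqrt v\Big\}.
\]
\end{theorem}

\begin{proof}
All ski-experts predict $y=b$ in all rounds. We will choose parameters $s\ge2\lambda$ and $\omega\in(0,1/2]$. Put $h=\lfloor sb\rfloor$ and $\tau=1/(e^{1/\lambda}-1)$. Independently, each round is of type 1 with probability $\omega$ and of type 0 otherwise. Let $\mathrm{reg}_i(d)$ be the expected loss of day $d$ minus that of the benchmark in a round of type $i$.

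\emph{Type 0.} The cost is $b$, so the benchmark plays $q_b$. The length is drawn from the tilt of $X$, where $X=G_b$ if $G_b<k$ and $X=h+b$ otherwise. Let $w=\Pr[G_b\ge k]\ge1-\lambda\ge3/4$. By \eqref{eq:tilt},
\[
\bar c(d)-b=\begin{cases}0&d\le k,\\ w(d-k)&k<d\le h+b,\\ w(h+1-k)&d>h+b.\end{cases}
\]
The benchmark buys by day $k$. Since $h+1-k\ge(s-\lambda)b\ge sb/2$ and $Z\le b$,
\begin{equation}\label{eq:reg0}
\mathrm{reg}_0(d)\ge\frac{3s}8\,\mathbb{I}[d>h].
\end{equation}

\emph{Type 1.} The cost is $b'=b+1$, so the benchmark plays $r_{b'}$. The length is drawn from the tilt, for cost $b'$, of $X=\min\{G_{b'},h\}$. Put $\sigma=(1-1/b')^h$. Then $\bar c(d)=b'$ for $d\le h$, and $\bar c(d)=\E X=b'(1-\sigma)$ for $d>h$. Let $\zeta=\E X/Z\ge1$, and note that $\zeta=1$ if $h\le b'$. With $F=\Pr_{d\sim r_{b'}}[d\le h]$ we obtain
\[
\mathrm{reg}_1(d)=\zeta A\,\big(\mathbb{I}[d\le h]-F\big),\qquad
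A=\frac\sigma{1-\sigma}=\frac1{(1+1/b)^h-1}\ge\frac1{e^s-1}.
\]
Let $l'=\lceil b'/\lambda\rceil$ and $\xi=(1-1/(\lambda l'))^{-1}$, so that $r_{b'}(i)\propto\xi^i$. Then $F\le(\xi^h-1)/(\xi^{l'}-1)$. We have $\xi\le1+1/b$ because $\lambda l'\ge b'$, and we have $\xi^{l'}\ge e^{1/\lambda}$. Therefore $AF\le\tau$, and
\begin{equation}\label{eq:reg1}
\mathrm{reg}_1(d)\ge\zeta\Big(\frac{\mathbb{I}[d\le h]}{e^s-1}-\tau\Big).
\end{equation}

\emph{Combining the types.} Fix the history and a vector $a$ of buy predictions. Let $P_i(a)$ be the probability of $a$ under type $i$. On seeing $a$, the learner chooses $d>h$ with a probability that does not depend on the type. Given the type, her choice is independent of the season length. By \eqref{eq:reg0}, \eqref{eq:reg1} and $1-\omega\ge1/2$, her expected regret in the round is at least
\begin{equation}\label{eq:round}
\min\Big\{\frac{3s}{16}P_0(a),\ \frac{\omega\zeta}{e^s-1}P_1(a)\Big\}-\omega\zeta\tau .
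\end{equation}
\begin{itemize}
\item Suppose $\psi\ge8\tau$. Take $s=\max\{2\lambda,\sqrt v\}$, $\omega=1/2$ and $a=b\one$, so that $P_0(a)\ge1/2$ and $P_1(a)\ge v$. The hypothesis forces $v\le1/4$, so $s\le1/2$. Hence $\zeta=1$ and $e^s-1\le2s$. Since $\psi=v/s\le s$, \eqref{eq:round} is at least
\[
\min\{3s/32,\ \psi/4\}-\psi/16\ge\psi/32 .
\]
\item Suppose $\psi<8\tau$. Take $s=1/(2\lambda)\ge2$, $\omega=\psi/(32\zeta\tau)<1/4$ and $a=b'\one$, so that $P_0(a)\ge v$ and $P_1(a)\ge1/2$. Now $sv\ge\psi$ and $1/(e^s-1)=(e^s+1)\tau\ge8\tau$. So \eqref{eq:round} is at least
\[
\min\{3\psi/16,\ \psi/8\}-\psi/32\ge\psi/32 .
\]
\end{itemize}
The ski-experts are identical, so $R_T$ is the sum of the regrets of the individual rounds.
\end{proof}

\subsection{The Minimax Rate}

\begin{corollary}\label{cor:minimax}
Let $\lambda\le1/4$, $|\cB|\ge2$, $T\ge16\log_2n$ and $\gamma\in[0,1]$. In the stochastic model with CostRobust experts and $\gamma_{\min}\le\gamma$, the minimax expected regret is
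\[
\Theta\Big(\sqrt{T\ln n\cdot\ln\min\{1/\lambda,\ T/\ln n\}}+T\min\{\gamma/\lambda,\sqrt\gamma\}\Big),
\]
with constants depending only on $m$. If errors may be dependent across buy-experts and $m\le n$, the same rate holds with absolute constants.
\end{corollary}

\begin{proof}
Since $B>1/\lambda\ge4$ and $T/\ln n\ge16$, the quantity $L$ is within absolute constant factors of $\ln\min\{1/\lambda,T/\ln n\}$. The upper bound follows from Corollary~\ref{cor:stoch}(a) and
\[
\Psi(4\gamma T+\log_2m)\le12\,T\min\{\gamma/\lambda,\sqrt\gamma\}+\sqrt{T\log_2m}.
\]
For the lower bound it suffices to obtain each term separately. The first is Theorem~\ref{thm:lbx}(a).

For the second, let $\gamma>0$. Let the errors be independent, with $\varepsilon_i$ equal to each of $\pm1$ with probability $\gamma_i/2$ and to $0$ otherwise. Take $\gamma_1=\gamma/(4m)$ and $\gamma_i=1/(2m)$ for $i>1$. Since $\sum_i\gamma_i\le1/2$, Theorem~\ref{thm:lbb} applies with $v=\gamma/(2(4m)^m)$.

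If dependence is allowed, give all buy-experts the same error, equal to each of $\pm1$ with probability $\gamma/4$ and to $0$ otherwise. Then Theorem~\ref{thm:lbb} applies with $v=\gamma/4$.
\end{proof}

Under independence, the constant in the lower bound must depend on $m$. The learner can add the average prediction as an extra buy-expert. By Hoeffding's inequality, its error is $1/2$ or more in absolute value with probability at most $2e^{-m/8}$.

\section{Conclusion}

We determined the minimax regret of sequential ski rental in terms of $T$, $n$, $\lambda$ and the variance of the best buy-expert, for $\lambda\le1/4$ and any fixed number of buy-experts. The upper bound holds for every $\lambda$ and needs no stochastic assumption. We have not determined the rate as $\lambda\to1$, where the early and late strategies merge, or its dependence on the full list of variances of many independent buy-experts. Unbounded prediction errors also remain open.

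\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:cr}]
Both distributions increase along their supports. So $\Pr[d\le x]$ is at most $x/k$ under $q_b$ and at most $x/l$ under $r_b$. By \eqref{eq:cost}, the cost is at most $x+b\Pr[d\le x]$. For $x\le b$, the two losses are therefore at most $b/k\le2/\lambda$ and $b/l\le\lambda$ respectively. For $x>b$, the cost of day $d$ is at most $b+d-1$, so both losses are at most $(l-1)/b\le1/\lambda$. Hence both ratios are at most $1+2/\lambda\le3/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Draw the lengths $x^t$ independently from $\pi$, and cut the first $JN$ rounds into $J$ blocks of $N$ rounds. Throughout a block, each expert predicts either $y=b$ or $y=0$, and so plays either $q_b$ or $r_b$. Since $2^J\le n$, we can arrange that all $2^J$ patterns occur among the experts. In the remaining rounds all experts play $q_b$.

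In every round, the learner's expected loss equals the common expected loss of $q_b$ and $r_b$. The best expert attains the smaller of the two total losses in every block. Writing $W_t=W(x^t)$, we get
\[
\E R_T=\frac J2\,\E\Big|\sum_{t=1}^NW_t\Big| .
\]
Let $\chi_t$ be independent uniform signs and let $W'_t$ be independent copies of the $W_t$. Since $\E W_t=0$,
\[
\E\Big|\sum_t\chi_tW_t\Big|\le\E\Big|\sum_t\chi_t(W_t-W'_t)\Big|=\E\Big|\sum_t(W_t-W'_t)\Big|\le2\,\E\Big|\sum_tW_t\Big| .
\]
The map $(z_t)\mapsto\E_\chi|\sum_t\chi_tz_t|$ is even and convex in each coordinate, so it is non-decreasing in each $|z_t|$. Hence $\E R_T\ge\frac J4\E|Y|$, where $Y=\sum_{t=1}^N\chi_tg(x^t)$.

Finally, $\E Y^2=NV$ and $\E Y^4\le3N^2V^2+NVK^2$. H\"older's inequality gives
\[
\E|Y|\ge\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\ge\frac{NV}{\sqrt{3NV+K^2}} .\qedhere
\]
\end{proof}

\end{document}
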